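\documentclass[11pt,reqno]{amsart}

\usepackage[a4paper,hmargin=3.1cm,vmargin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\Co{\mathcal{C}^0}
\DeclareMathOperator{\re}{Re}
\renewcommand\ge{\geqslant}
\renewcommand\le{\leqslant}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem*{Thm*}{Theorem}

\theoremstyle{definition}
\newtheorem{Def}[equation]{Definition}
\newtheorem{Remark}[equation]{Remark}
\newtheorem{Examples}[equation]{Examples}

\begin{document}

\title{Non-negative piecewise polynomials on a graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  On a $1$-dimensional simplicial complex, the non-negativity of a
  continuous piecewise polynomial can always be certified by sums of
  squares and tent functions, with bounds on the degrees and on the
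  number of squares. We give a short, self-contained proof of this
  theorem of Plaumann. The proof also shows that each sum of squares
  can be taken to be a single square, and that the degree has to be
  raised by at most two, whatever the number of edges.
\end{abstract}

\maketitle

\section*{Introduction}

Let $\Delta\subset\R^n$ be a finite simplicial complex of dimension
$1$. Number its vertices $v_1,\dots,v_m$, and let $E$ be the set of
pairs $(i,j)$ with $i<j$ for which $v_i$ and $v_j$ are joined by an
edge. The continuous real functions on $\Delta$ that are polynomial
along every edge form an algebra $\Co(\Delta)$, whose structure was
determined by Billera \cite{Billera}. Among them are the \emph{tent
functions} $T_1,\dots,T_m$, where $T_i$ is affine on each edge, equal
to $1$ at $v_i$, and equal to $0$ at the other vertices.

Any function built from squares and tent functions by addition and
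multiplication is visibly non-negative. Plaumann \cite{Plaumann}
deduced from Putinar's positivstellensatz \cite{Putinar} that all
strictly positive functions arise in this way, on complexes of any
dimension. His main result allows zeros in dimension $1$, and it
controls the size of the representation:

\begin{Thm*}[{Plaumann \cite[Thm.~2.6]{Plaumann}}]
  Suppose that $\Delta$ has $e$ edges and $m_0$ isolated vertices. The
  non-negative functions $F\in\Co(\Delta)$ are exactly those of the
  form
  \[
  F=S+\sum_{(i,j)\in E}S_{ij}T_iT_j
  \]
  with $S$ and $S_{ij}$ sums of squares in $\Co(\Delta)$. One needs no
  more than $2e+m_0$ squares for $S$ and two for each $S_{ij}$, while
  keeping $\deg(S),\deg(S_{ij})\le\deg(F)+6(e-1)+1$.
\end{Thm*}

\noindent The purpose of this note is to give a simpler proof, which
yields a stronger statement (Thm.~\ref{thm:Main}):

\begin{Thm*}
  A function $F\in\Co(\Delta)$ is non-negative exactly when
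  \[
  F=G^2+\sum_{(i,j)\in E}H_{ij}^2\,T_iT_j
  \]
  for some $G,H_{ij}\in\Co(\Delta)$. These can be chosen with
  $\deg(H_{ij}^2)\le\deg(F)$ and $\deg(G^2)\le\deg(F)+2$. If $\Delta$
  has only one edge, the last bound improves to $\deg(F)+1$.
\end{Thm*}

The proof in \cite{Plaumann} starts from the case of an interval,
quoted from Kuhlmann, Marshall, and Schwartz \cite{KMS}, and attaches
one edge at a time. Every square already present in $S$ must then be
continued across the new edge with prescribed values at its ends. This
is done by iterating an interpolation lemma
\cite[Lemma~2.8, Cor.~2.9]{Plaumann}, whose proof is credited there to
Scheiderer, and it causes both the degree and the number of squares to
grow with $e$. Plaumann also indicates a second route, which gives no
degree bounds, through Scheiderer's local-global principle for curves
\cite{Scheiderer}. We do not know of any other proof.

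From \cite{Plaumann} we keep the idea of matching squares at the
vertices, and the observation that the terms $S_{ij}T_iT_j$ need no
matching. The induction and the interpolation lemma are replaced by a
choice of signs. By the classical theorem of Markov and Luk\'acs, a
non-negative polynomial on $[0,1]$ can be written as $(1-t)p^2+tq^2$.
This form is usually reserved for odd degree, but we use it in even
degree too, because only $p$ contributes at $t=0$ and only $q$ at
$t=1$. The signs at the two ends of an edge can therefore be fixed
independently, after which Lagrange's identity produces $G$ on all
edges at once. We include a proof of the Markov--Luk\'acs theorem, so
that nothing is assumed beyond the fundamental theorem of algebra.

\section{Preliminaries}\label{sec:prelim}

For $(i,j)\in E$, we identify the edge from $v_i$ to $v_j$ with
$[0,1]$ through $t\mapsto(1-t)v_i+tv_j$. In this coordinate, the
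restriction of $F\in\Co(\Delta)$ to the edge is a polynomial
$f_{ij}\in\R[t]$ with $f_{ij}(0)=F(v_i)$ and $f_{ij}(1)=F(v_j)$.
Conversely, since edges meet only in vertices, any choice of values at
the vertices and of polynomials on the edges that take these values at
the endpoints defines an element of $\Co(\Delta)$.

On the edge $(i,j)$ we have $T_i=1-t$ and $T_j=t$, and the remaining
tent functions are zero. Hence $T_iT_j$ equals $t(1-t)$ on this edge
and vanishes everywhere else on $\Delta$.

\begin{Def}
  The \emph{degree} of $F\in\Co(\Delta)$ is the largest degree of its
  restrictions to the edges and vertices of $\Delta$, where
  $\deg(0)=-\infty$.
\end{Def}

\noindent This is the degree used in
\cite[Def.~1.5, Remark~1.6]{Plaumann}. For $h\in\R[t]$, the function
$h(T_j)\in\Co(\Delta)$ has degree at most $\deg(h)$ and restricts to
$h$ on the edge $(i,j)$.

\section{Non-negativity in $\Co(\Delta)$}\label{sec:main}

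We begin with the interval. The following theorem can be found in
\cite[Thm.~1.21.1]{Szego}. The proof given here, by passing to the
half-line and factoring, is classical as well (compare
\cite[Part~VI]{PolyaSzego} and \cite{PowersReznick}).

\begin{Thm}[Markov--Luk\'acs]\label{thm:ML}
  Let $f\in\R[t]$ be non-negative on $[0,1]$, and let $k\ge0$ be an
  integer.
  \begin{enumerate}
  \item If $\deg(f)\le 2k+1$, then $f=(1-t)p^2+tq^2$ with
    $p,q\in\R[t]$ of degree at most $k$.
  \item If $\deg(f)\le 2k$, then $f=p^2+t(1-t)q^2$ with $p,q\in\R[t]$
    of degree at most $k$.
  \end{enumerate}
\end{Thm}

\begin{proof}
  Assume $f\ne0$, and let $N=2k+1$ in case (1) and $N=2k$ in case (2).
  The polynomial $u(s)=(1+s)^Nf\bigl(\frac{s}{1+s}\bigr)$ has degree
  at most $N$ and is non-negative on $[0,\infty)$, so its positive
  roots have even multiplicity. It is thus the product of a positive
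  constant, of factors $\lambda+s$ with $\lambda\ge0$, and of factors
  \[
  (s-z)(s-\overline z)=(s-|z|)^2+2\bigl(|z|-\re z\bigr)s,
  \qquad z\in\C.
  \]
  Each of these has the form $a^2+sb^2$ with $a,b\in\R[s]$, and this
  form is preserved under products:
  \[
  (a_1^2+sb_1^2)(a_2^2+sb_2^2)
  =(a_1a_2-sb_1b_2)^2+s(a_1b_2+a_2b_1)^2.
  \]
  So $u=a^2+sb^2$. Both summands have degree at most $N$, as their
  leading terms cannot cancel. Substituting $s=\frac{t}{1-t}$ and
  multiplying by $(1-t)^N$ gives
  \[
  f=(1-t)^N\,a\bigl(\tfrac{t}{1-t}\bigr)^2
   +t(1-t)^{N-1}\,b\bigl(\tfrac{t}{1-t}\bigr)^2.
  \]
  Here $\deg(a)\le k$ and $\deg(b)\le l$, where $l=k$ in case (1) and
  $l=k-1$ in case (2). Hence $p=(1-t)^ka\bigl(\frac{t}{1-t}\bigr)$ and
  $q=(1-t)^lb\bigl(\frac{t}{1-t}\bigr)$ are polynomials with the
  required properties.
\end{proof}

\noindent We now turn to the theorem announced in the introduction.

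\begin{Thm}\label{thm:Main}
  Let $\Delta$ be a finite $1$-dimensional simplicial complex. A
  function $F\in\Co(\Delta)$ is non-negative exactly when
  \begin{equation}\label{eq:Main}
  F=G^2+\sum_{(i,j)\in E}H_{ij}^2\,T_iT_j
  \end{equation}
  for some $G,H_{ij}\in\Co(\Delta)$. These can be chosen with
  $\deg(H_{ij}^2)\le\deg(F)$ and $\deg(G^2)\le\deg(F)+2$. If $\Delta$
  has only one edge, the last bound improves to $\deg(F)+1$.
\end{Thm}

\begin{Remark}
  Plaumann's theorem follows, with all its bounds, on putting $S=G^2$
  and $S_{ij}=H_{ij}^2+0^2$. Indeed, $e\ge1$ because $\Delta$ has
  dimension $1$, and the number $6(e-1)+1$ equals $1$ for $e=1$ and is
  at least $7$ for $e\ge2$.
\end{Remark}

\begin{proof}[Proof of Thm.~\ref{thm:Main}]
  The right-hand side of \eqref{eq:Main} is non-negative. For the
  converse, let $F\ge0$. We may assume $F\ne0$ and put
  $k=\lfloor\deg(F)/2\rfloor$. By Thm.~\ref{thm:ML}(1), the
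  restriction of $F$ to an edge $(i,j)$ is $f_{ij}=(1-t)p^2+tq^2$ with
  $\deg(p),\deg(q)\le k$. In particular, $p(0)^2=F(v_i)$ and
  $q(1)^2=F(v_j)$. Choose the signs of $p$ and $q$ so that $p(0)\ge0$
  and $q(1)\ge0$, and set
  \[
  g_{ij}=(1-t)p+tq,\qquad h_{ij}=p-q.
  \]
  Expanding the squares gives Lagrange's identity
  \begin{equation}\label{eq:Lagrange}
  g_{ij}^2+t(1-t)h_{ij}^2=(1-t)p^2+tq^2=f_{ij}.
  \end{equation}
  Since $g_{ij}(0)=\sqrt{F(v_i)}$ and $g_{ij}(1)=\sqrt{F(v_j)}$, there
  is a function $G\in\Co(\Delta)$ that equals $g_{ij}$ on each edge
  $(i,j)$ and $\sqrt{F}$ at each vertex. Let $H_{ij}=h_{ij}(T_j)$.
  Then \eqref{eq:Main} holds at every vertex by the choice of $G$, and
  on the edge $(i,j)$ it reduces to \eqref{eq:Lagrange}. Moreover,
  $\deg(H_{ij}^2)\le2k\le\deg(F)$ and $\deg(G^2)\le2k+2\le\deg(F)+2$.

  Finally, suppose that $(i,j)$ is the only edge. If $\deg(F)$ is odd,
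  then $2k+2=\deg(F)+1$ and we are done. If $\deg(F)=2k$, write
  $f_{ij}=p^2+t(1-t)q^2$ as in Thm.~\ref{thm:ML}(2). Take $G=p$ on the
  edge, $G=\sqrt F$ at the isolated vertices, and $H_{ij}=q(T_j)$.
  Then \eqref{eq:Main} holds, and both squares have degree at most
  $\deg(F)$.
\end{proof}

\begin{Examples}
  \leavevmode
  \begin{enumerate}
  \item A non-negative function that is affine on each edge has the
    form $\sum_i c_i^2T_i$ with $c_i\ge0$. The construction, with
    $p=c_i$ and $q=c_j$ on the edge $(i,j)$, gives
    \[
    \sum_{i=1}^m c_i^2T_i=\Bigl(\sum_{i=1}^m c_iT_i\Bigr)^2
    +\sum_{(i,j)\in E}(c_i-c_j)^2\,T_iT_j.
    \]

  \item On the boundary of a triangle, consider
    $F=1-4(T_1T_2+T_1T_3+T_2T_3)$, the function studied in
    \cite[Examples~2.10]{Plaumann}. It equals $(1-2t)^2$ on each edge.
    We can take $p=1-2t$ and $q=2t-1$, so that $G=F$ and
    \[
    F=F^2+\sum_{1\le i<j\le3}(2-4T_j)^2\,T_iT_j.
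    \]
    This function also shows that $\deg(F)+2$ cannot be lowered in
    general, even if arbitrarily many squares are allowed. Suppose
    that $F=S+\sum S_{ij}T_iT_j$ with sums of squares $S_{ij}$ and
    with $S=\sum_\nu L_\nu^2$ of degree at most $3$. Then every
    $L_\nu$ is affine on each edge, and it vanishes at the three
    midpoints because $F$ does. Going around the triangle, we find
    $L_\nu(v_1)=-L_\nu(v_2)=L_\nu(v_3)=-L_\nu(v_1)$. Hence $S(v_1)=0$,
    which contradicts $S(v_1)=F(v_1)=1$.
  \end{enumerate}
\end{Examples}

\end{document}
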